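\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\pk}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\I}[1]{\mathbb I\left(#1\right)}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\id}{\mathrm{id}}
\newcommand{\QED}{\hfill$\Box$}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Extremal Types of Finitely Many Competing Risks\\ under Power Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

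\begin{document}
\maketitle

\begin{abstract}
Extreme observations often come from several competing sources. For two sources in $p$-max domains of attraction, Hu, Wang, Constantinescu, Zhang and Ling (2023) gave sufficient conditions for the power normalized maximum to converge to an accelerated or a left-truncated $p$-max stable distribution. We determine all limit distributions for every fixed number $k$ of sources, with no assumption on the source distributions or on the normalization constants. Each limit is obtained from a single $p$-max stable distribution and a convex exponential polynomial $v$. The number of sources it needs is the nonnegative rank of the kernel $v''(u-t)$, plus one for a left truncation and one for an atom at the right endpoint. New limits appear already for two sources, and log-periodic limits appear for three. When an accelerated limit is produced by the least possible number of sources, we show that the domain of attraction assumption is necessary. We also identify the accelerated $p$-max stable distributions that occur as limits. The classification holds for linear normalization and for minima as well.
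\end{abstract}

\section{Introduction}

By the Fisher--Tippett--Gnedenko theorem, a non-degenerate limit of linearly normalized maxima of independent and identically distributed random variables is, up to location and scale, one of the $l$-max stable distribution functions (d.f.s)
\[
\Lambda(y)=\exp(-\e^{-y}),\qquad \Phi_\alpha(y)=\exp(-y^{-\alpha}),\ y>0,\qquad \Psi_\alpha(y)=\exp(-(-y)^\alpha),\ y<0,
\]
where $\alpha>0$. \citet{Pantcheva} introduced normalization by the \emph{power maps} $x\mapsto A|x|^B\sign(x)$, $A,B>0$. In either of the coordinates
\begin{equation}\label{coord}
y=\log x\quad(x>0),\qquad\qquad y=-\log(-x)\quad(x<0),
\end{equation}
the power maps are exactly the increasing affine maps. Read in the first coordinate, $\Phi_\alpha,\Psi_\alpha,\Lambda$ give the d.f.s $H_{1,\alpha},H_{2,\alpha},H_5$. Read in the second, they give $H_{3,\alpha},H_{4,\alpha},H_6$. We call a d.f.\ \emph{$p$-max stable} if it is one of these six composed with a power map. We write $F\in D_p(H)$ if the power normalized maxima from $F$ converge to such an $H$; see \citet{Mohan}.

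In a competing risks model there are $k$ independent sources. The $j$-th supplies $n_j$ independent observations from a d.f.\ $F_j$, with maximum $M_{j,n_j}$, and one observes
\begin{equation}\label{MaxMax}
M_n=\max_{1\le j\le k}M_{j,n_j}.
\end{equation}
\citet{Cao} obtained products of $l$-max stable d.f.s, called \emph{accelerated} max-stable distributions, as limits of $M_n$ under linear normalization. Our starting point is Theorem 2.1 of \citet{Hu}. It takes $k=2$ and $F_j\in D_p(H^{(j)})$. It then gives sufficient conditions on the two sets of normalization constants for the limit to be a product of two $p$-max stable d.f.s, a single one, or a left-truncated one. Later work treats random sample sizes \citep{Bai}, the probability that a given Gaussian source attains the maximum \citep{Zhang}, and inference for products of Fr\'echet laws \citep{Gusmao}. In all of these each source lies in a domain of attraction.

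At the other extreme, every observation may have its own distribution. Under a uniformity condition the limits then form Mejzler's class, which is described by log-concavity; see \citet[Section 3.10]{Galambos}, and \citet{Pantcheva} and \citet{Temido} for extensions. That description does not see the number of sources. This leaves three questions.
\begin{itemize}
\item[A.] Which distributions are limits of $M_n$ for a given $k$, when $F_1,\dots,F_k$ are arbitrary?
\item[B.] Does an accelerated limit force the sources to lie in domains of attraction?
\item[C.] Which accelerated $p$-max stable distributions occur as limits?
\end{itemize}

Question A is the analogue for maxima of Gnedenko's problem on sums of independent variables with $k$ different distributions. \citet{ZK} solved that problem for $k=2$, and \citet{Zinger} described the limit class for general $k$; see also \citet{Mason}. We borrow from this line of work the idea that $k$ sources confine the rescalings of the limit to a space of dimension $k$, which leads to power and log-periodic terms. We know of no corresponding classification for maxima. Here the normalizations act through a two-dimensional group, the function $-\log H$ may jump to infinity, and mass may escape to infinity in the coordinates \eqref{coord}.

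Theorems \ref{main} and \ref{structure} answer Question A for every $k$. The criterion uses the nonnegative rank, an invariant known from the theory of extended formulations of polytopes \citep{Yannakakis}. Theorem \ref{converse} answers Question B when the number of sources is minimal, and Proposition \ref{products} answers Question C.

Section \ref{sec:main} states the main results. Section \ref{sec:disc} treats linear normalization, minima and the accelerated family. Section \ref{sec:ex} contains examples, and the proofs are in the Appendix.

\section{Main Results}\label{sec:main}

Let $F_1,\dots,F_k$ be arbitrary d.f.s, not necessarily distinct. The sample sizes $n_j=n_j(n)$ are assumed to satisfy
\begin{equation}\label{sizes}
n_j(n)\ \text{is nondecreasing},\qquad n_j(n)\to\infty,\qquad \frac{n_j(n+1)}{n_j(n)}\to1,\qquad 1\le j\le k.
\end{equation}
This holds whenever the observations arrive one at a time and each source is used infinitely often. It also covers the polynomial and logarithmic relations between $n_1$ and $n_2$ in the examples of \citet{Hu}. The last condition cannot be dropped. Along sparse sample sizes, every law on $(0,\infty)$ is a limit for a single source, by the theorem of \citet{Green} applied to logarithms.

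Let $\mathcal L_k$ be the class of non-degenerate d.f.s $H$ such that
\begin{equation}\label{limit}
\pk{T_n(M_n)\le x}\overset{w}{\to}H(x),\qquad T_n(x)=\alpha_n|x|^{\beta_n}\sign(x),
\end{equation}
for some $F_1,\dots,F_k$, some sample sizes satisfying \eqref{sizes}, and some $\alpha_n,\beta_n>0$.

To describe $\mathcal L_k$, take a $p$-max stable d.f.\ $H_*$ and put
\[
(l_*,r_*)=\{x:0<H_*(x)<1\},\qquad \tau(x)=-\log H_*(x),\qquad u(x)=-\log\tau(x).
\]
Then $u$ maps $(l_*,r_*)$ increasingly onto $\R$. Take also a point $x_0\in[l_*,r_*)$ and a positive, nonincreasing, convex function $v\in C^2(\R)$. We consider d.f.s of the form
\begin{equation}\label{form}
H(x)=\begin{cases}0,&x<x_0,\\ \exp\{-v(u(x))\},&x_0<x<r_*,\\ 1,&x\ge r_*.\end{cases}
\end{equation}
Such an $H$ is left-truncated if $x_0>l_*$. It has an atom at $r_*$ if $v(\infty)>0$.

The \emph{nonnegative rank} $\rk K$ of a kernel $K\ge0$ is the least $r$ such that $K(t,u)=\sum_{j=1}^ra_j(t)b_j(u)$ with nonnegative functions $a_j,b_j$. It is $0$ for $K=0$, and $\infty$ if there is no such $r$. For $f:\R\to[0,\infty)$, let $\rho(f)$ be the nonnegative rank of $f(u-t)$ on $\R\times\R$.

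\begin{theorem}\label{main}
Let $k\ge1$. A non-degenerate d.f.\ $H$ belongs to $\mathcal L_k$ if and only if it can be written in the form \eqref{form} with
\begin{equation}\label{count}
\rho(v'')+\I{v(\infty)>0}+\I{x_0>l_*}\le k.
\end{equation}
Every $H\in\mathcal L_k$ is attained with sample sizes satisfying $n_1+\dots+n_k=n$.
\end{theorem}

The next theorem identifies the functions $v$ allowed by \eqref{count}. A \emph{trigonometric polynomial} is a finite real linear combination of functions $\cos(\omega u+\theta)$, with arbitrary frequencies $\omega\ge0$.

\begin{theorem}\label{structure}
Let $f:\R\to[0,\infty)$ be continuous and not identically zero. Then $\rho(f)<\infty$ if and only if
\begin{equation}\label{layers}
f(u)=\sum_{i=1}^d\e^{-\lambda_iu}Q_i(u)
\end{equation}
with distinct real $\lambda_i$ and trigonometric polynomials $Q_i$ such that $\inf_\R Q_i>0$. In this case
\[
\rho(f)=\sum_{i=1}^d\rho(Q_i),
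\]
and $\rho(Q_i)\ge 2N_i+1$, where $N_i$ is the number of positive frequencies of $Q_i$.
\end{theorem}

For $f=v''$ all $\lambda_i$ are positive, since $v''$ is integrable at $+\infty$. Thus each $p$-max stable factor $\exp(-c\tau^\lambda)$ of $H$ uses one source, and each oscillating factor uses at least three. Example \ref{ex:periodic} shows that, for $\varepsilon>0$, $\rho(1+\varepsilon\cos)=3$ exactly when $\varepsilon\le1/2$. This gives explicit lists for two and three sources.

\begin{corollary}\label{small}
\begin{itemize}
\item[(i)] $\mathcal L_2$ consists of the non-degenerate d.f.s carried by $[l_*,r_*]$, for some $p$-max stable $H_*$, that on $(l_*,r_*)$ equal
\[
\exp\{-c_1\tau(x)^{\lambda_1}-c_2\tau(x)^{\lambda_2}\}\qquad\text{or}\qquad \exp\{-c_1\tau(x)^{\lambda_1}\}\I{x\ge x_0},
\]
where $c_1,c_2>0$, $\lambda_1,\lambda_2\ge0$ and $l_*<x_0<r_*$.
\item[(ii)] $\mathcal L_3$ consists of the d.f.s described in the same way with one more term $c\,\tau^\lambda$ in the exponent, together with the d.f.s \eqref{form} for which $x_0=l_*$, $v(\infty)=0$ and
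\[
v''(u)=c\,\e^{-\lambda u}\{1+\varepsilon\cos(\omega u+\theta)\},\qquad c,\lambda,\omega>0,\quad \theta\in\R,\quad 0<\varepsilon\le\tfrac12 .
\]
\end{itemize}
\end{corollary}

The three kinds of limit in \citet[Theorem 2.1]{Hu} are the members of (i) with positive exponents. A zero exponent gives a further kind, which occurs even for two $p$-max stable sources (Example \ref{ex:atom}).

We turn to Question B. When no source is spare, the limit determines the behavior of each source.

\begin{theorem}\label{converse}
Assume \eqref{sizes}. Let $H$ be a d.f.\ of the form \eqref{form} with
\[
v(u)=\sum_{i=1}^dc_i\e^{-\lambda_iu},\qquad c_i>0,\quad \lambda_1>\dots>\lambda_d\ge0,\quad\lambda_1>0,
\]
and let $k=d+\I{x_0>l_*}$. Then \eqref{limit} holds if and only if the sources can be numbered so that
\begin{equation}\label{each}
\pk{T_n(M_{j,n_j})\le x}\to\exp\{-c_j\tau(x)^{\lambda_j}\},\qquad l_*<x<r_*,\quad 1\le j\le d,
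\end{equation}
and, in the case $k=d+1$, $T_n(M_{k,n_k})\to x_0$ in probability. When this holds, every $F_j$ with $j\le d$ and $\lambda_j>0$ lies in the domain of attraction of a $p$-max stable d.f.
\end{theorem}

\begin{remark}
a) Take $k=d=2$ and $\lambda_2>0$. By \eqref{each} and convergence of types, both sources lie in domains of attraction and their normalizations differ by a convergent sequence of power maps. These are the hypotheses of \citet[Theorem 2.1(i)]{Hu}. Under \eqref{sizes} they are therefore necessary for such a limit.

b) We have no closed formula for $\rho(Q)$ for a general trigonometric polynomial $Q$. Example \ref{ex:periodic} shows that it is unbounded even when $Q$ has a single positive frequency.
\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Linear Normalization and Minima}

The proofs of Theorems \ref{main} and \ref{converse} are carried out in the coordinate $y$, where the normalizations are affine. They apply unchanged with $y=x$.

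\begin{corollary}
Theorems \ref{main} and \ref{converse} and Corollary \ref{small} remain true if the $T_n$ are increasing affine maps and ``$p$-max stable'' is replaced by ``$l$-max stable''.
\end{corollary}

The convexity of $v$ corresponds to the log-concavity in Mejzler's class, and \eqref{count} selects the part of that class which $k$ sources can reach. Replacing every observation by its negative shows that the limits of normalized minima from $k$ sources are exactly the d.f.s $1-H(-x-0)$, where $H$ is a limit for maxima.

\subsection{Accelerated $p$-max Stable Distributions}

The accelerated family of \citet{Hu} contains all finite products of $p$-max stable d.f.s. Only some of them are limits. Call a factor of a product $H$ \emph{redundant} if it equals $1$ wherever $H>0$.

\begin{proposition}\label{products}
A finite product of $p$-max stable d.f.s without redundant factors belongs to $\bigcup_k\mathcal L_k$ if and only if all factors have the same support.
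\end{proposition}

For instance, $H_{1,\alpha}H_5$ is not a limit for any finite number of fixed sources. Nor is a product of two d.f.s of types $H_{2,\alpha_1}$ and $H_{2,\alpha_2}$ with different right endpoints. Such products may still be useful approximations at a finite sample size.

Under the domain of attraction assumption, the regularity in \eqref{sizes} is not needed and no oscillation occurs.

\begin{proposition}\label{attracted}
Let $F_j\in D_p(H^{(j)})$ for $1\le j\le k$, and assume only that each $n_j\to\infty$. Then every non-degenerate limit in \eqref{limit} has the form \eqref{form}, where \eqref{count} holds and $v$ is a finite sum $\sum_ic_i\e^{-\lambda_iu}$ with $c_i>0$ and $\lambda_i\ge0$.
\end{proposition}

\section{Examples}\label{sec:ex}

\begin{example}[An atom at the right endpoint]\label{ex:atom}\upshape
Let $F_1=H_{3,\alpha}$, $F_2=H_6$, $n_1=\lceil c(\log n)^\alpha\rceil$ and $n_2=n$, where $c>0$. For $x<0$ and large $n$,
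\[
\pk{nM_n\le x}=\exp\{-n_1(\log n-\log|x|)^{-\alpha}\}\,\e^{x}\to\e^{x-c}.
\]
The limit has mass $1-\e^{-c}$ at its right endpoint $0$. It is neither an accelerated nor a left-truncated $p$-max stable d.f. Here $H_*=H_6$ and $v(u)=c+\e^{-u}$.
\end{example}

\begin{example}[A two-point limit]\upshape
Let $k=1$, $n_1=n$ and $F_1(x)=\exp\{-1/\log(-\log|x|)\}$ for $-1/\e<x<0$. Take $\alpha_n=1$ and $\beta_n=\e^{-n}$. For $-1<x<0$ and large $n$,
\[
\pk{T_n(M_n)\le x}=\exp\Big\{-\frac n{n+\log(-\log|x|)}\Big\}\to\e^{-1}.
\]
The limit is carried by $\{-1,0\}$. A two-point law with an atom at the origin is invariant under a one-parameter group of power maps, so convergence of types fails for it. By Theorems \ref{main} and \ref{structure}, these laws are the only members of $\mathcal L_1$ outside the six $p$-types.
\end{example}

\begin{example}[Log-periodic limits]\label{ex:periodic}\upshape
For $0<\varepsilon\le1$ let
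\[
H_\varepsilon(x)=\exp\Big\{-\frac1x\Big(1-\frac\varepsilon2\sin\log x\Big)\Big\},\qquad x>0.
\]
This is \eqref{form} with $H_*=H_5$, $u(x)=\log x$ and $v''(u)=\e^{-u}(1+\varepsilon\cos u)$. Since $H_\varepsilon$ is continuous, every representation of it has $(l_*,r_*)=(0,\infty)$. So $u$ is unique up to an increasing affine change, which does not affect $\rho$. The least number of sources that produce $H_\varepsilon$ is therefore $k(\varepsilon)=\rho(1+\varepsilon\cos)\ge3$. We claim that
\[
k(\varepsilon)=3\iff\varepsilon\le\tfrac12,\qquad k(\varepsilon)\asymp\log\frac1{1-\varepsilon}\ \text{ as }\varepsilon\uparrow1,\qquad k(1)=\infty .
\]

If $\varepsilon\le1/2$, a nonnegative factorization is
\[
1+\varepsilon\cos(u-t)=\frac13\sum_{j=1}^3\Big\{1+2\varepsilon\cos\Big(t-\frac{2\pi j}3\Big)\Big\}\Big\{1+\cos\Big(u-\frac{2\pi j}3\Big)\Big\}.
\]
Conversely, the kernel has rank three, so in a three-term factorization all factors lie in the span of $1,\cos,\sin$. With $z(t)=(\cos t,\sin t)$, the terms are $c_j(1+\langle p_j,z(t)\rangle)(1+\langle q_j,z(u)\rangle)$, where $c_j>0$ and $|p_j|,|q_j|\le1$. Comparing coefficients gives $\sum c_j=1$ and $\sum c_jp_jq_j^\top=\varepsilon I$. Taking the trace gives $2\varepsilon\le1$.

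For the upper bound, inscribe in the unit circle a regular $N$-gon with $\cos(\pi/N)\ge\varepsilon$ and $N=O((1-\varepsilon)^{-1/2})$. The kernel is the value of the affine function $1-\langle z(u),\cdot\rangle$ at the point $-\varepsilon z(t)$. The point is a convex combination of the vertices. The function is nonnegative on the polygon, so it is a nonnegative combination of the affine functions defining the sides. Hence $k(\varepsilon)$ is at most the nonnegative rank of the slack matrix, which lists the values of these $N$ functions at the vertices. That rank is $O(\log N)$ by \citet[Theorems 1 and 2]{Fiorini}, a bound going back to \citet{BenTal}.

For the lower bound, the first paragraph of Appendix \ref{app:structure} gives $N\le2^{k(\varepsilon)}$ functions $1+\langle q_l,z(\cdot)\rangle$, with $|q_l|\le1$, whose cone contains all translates of $1+\varepsilon\cos$. So the convex hull of the $q_l$ contains the circle of radius $\varepsilon$. Some open sector of angle $2\pi/N$ contains no $q_l$, whence $\varepsilon\le\cos(\pi/N)\le1-2/N^2$. Thus $k(\varepsilon)\ge\frac12\log_2\{2/(1-\varepsilon)\}$ for $\varepsilon<1$, and $k(1)=\infty$. For the phenomenon of finite rank with infinite nonnegative rank, see also \citet{Drnovsek}.
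\end{example}

\appendix
\section{Appendix}

Appendix \ref{app:main} proves Theorem \ref{main}, using two standard lemmas given in Appendix \ref{app:lemmas}. The other results are proved in Appendices \ref{app:structure}--\ref{app:props}. An \emph{exponential polynomial} is a finite linear combination of functions $u^m\e^{\zeta u}$ with $\zeta\in\mathbb C$. Convergence of monotone $[0,\infty]$-valued functions means convergence at the continuity points of the limit.

\subsection{Proof of Theorem \ref{main}}\label{app:main}

Steps 1--6 prove necessity, so we assume \eqref{sizes} and \eqref{limit} there. Step 7 proves sufficiency.

\step{Step 1: Reduction to affine maps.}
If some $F_j$ has a positive right endpoint, then $\pk{M_n>0}\to1$ and $H$ is carried by $[0,\infty)$; put $x(y)=\e^y$. Otherwise $H$ is carried by $(-\infty,0]$; put $x(y)=-\e^{-y}$. For $y\in\R$ define
\[
V_j(y)=-\log F_j(x(y)),\qquad W_n=\sum_{j=1}^kn_j(n)V_j,\qquad V(y)=-\log H(x(y)).
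\]
These functions are nonincreasing and right-continuous, with values in $[0,\infty]$. Let $g_n$ be the increasing affine map that represents $T_n^{-1}$ in the coordinate $y$. Then
\begin{equation}\label{Wconv}
W_n\circ g_n\to V.
\end{equation}
Let $y^*=\sup\{y:\sum_jV_j(y)>0\}$. Then $W_n(y)\to\infty$ for $y<y^*$, and $W_n(y)=0$ for $y>y^*$.

Let $\mu$ be the Stieltjes measure of $\e^{-V}$ on $\R$; its mass may be less than one. If its support has at most one point, then $H$ is a two-point law with an atom at $0$. Such a law has the form \eqref{form} with $v$ constant, $x_0=l_*$ and $H_*$ of type $H_{2,1}$ or $H_{3,1}$, and the left side of \eqref{count} is $1$. From now on we assume
\[
y_-:=\inf\operatorname{supp}\mu<y_+:=\sup\operatorname{supp}\mu .
\]
Then
\begin{equation}\label{slow}
g_n^{-1}g_{n+1}\to\id,\qquad\text{and $g_n$ leaves every compact subset of the affine group.}
\end{equation}
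Indeed, $W_n\le W_{n+1}\le(1+o(1))W_n$ uniformly, so $W_n\circ g_{n+1}\to V$ as well. The quantile function of $\e^{-V}$ has two continuity points at which its values are finite and distinct. The corresponding quantiles of $\exp(-W_n\circ g_{n+1})$ and of $\exp(-W_n\circ g_n)$ converge to these values, and $g_n^{-1}g_{n+1}$ maps the former to the latter. This proves the first assertion. If a subsequence of $g_n$ converged, the behavior of $W_n$ on the two sides of $y^*$ would leave $\mu$ with at most one support point. This proves the second.

Suppose that $g_n^{-1}g_{m(n)}\to h$ along a subsequence, with $m(n)\to\infty$. By \eqref{Wconv}, along this subsequence
\begin{equation}\label{shift}
\sum_{j=1}^kn_j(m(n))\,V_j\circ g_n=W_{m(n)}\circ g_n\to V\circ h^{-1}=:f_h .
\end{equation}
We record two consequences.
\begin{itemize}
\item[(a)] If $h_0,\dots,h_k$ arise in this way along a common subsequence, then $f_{h_0},\dots,f_{h_k}$ are linearly dependent on every open interval where all are finite. Indeed, at common continuity points $y_0,\dots,y_k$ the matrix $(f_{h_i}(y_l))$ is a limit of matrices of rank at most $k$. By right-continuity its determinant vanishes for all choices of points.
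\item[(b)] If $m(n)\ge n$, then $f_h\ge V$. Comparing quantiles gives $h(y)\ge y$ on $(y_-,y_+)$. If $m(n)\le n$, the inequalities are reversed.
\end{itemize}

\step{Step 2: The normalizations move along a one-parameter group.}
For $h(y)=ay+b$ put $|h|=|\log a|+|b|$. Fix $y_1\in(y_-,y_+)$. Choose $\delta_0>0$ such that $h^{-1}(y_1)\in(y_-,y_+)$ whenever $|h|\le\delta_0$, and let $0<\delta\le\delta_0$.

Starting from $m=n$, increase $m$ until $|g_n^{-1}g_m|\ge\delta$ for the first time. Let $C_n$ be the set of the maps $g_n^{-1}g_m$ visited. We also consider the backward version, in which $m$ decreases. By \eqref{slow}, in both versions the stopping index exists for large $n$ and tends to infinity. Moreover, the $C_n$ lie in a fixed compact set, and the steps between their consecutive points tend uniformly to zero.

Let $C$ be a Hausdorff limit of a subsequence of $C_n$. Then $C$ is connected, lies in $\{|h|\le\delta\}$, and contains $\id$ and a map with $|h|=\delta$. The functions $f_h$, $h\in C$, are bounded on $J=(y_1,\infty)$. By (a), their restrictions to $J$ span a space $E$ of dimension at most $k$. We show that $C$ lies in a one-parameter group that depends only on $V$.

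\emph{The case $y_+<\infty$.} The function $f_h-V(y_+)$ is positive on $(y_1,h(y_+))$ and zero on $[h(y_+),\infty)$. Such functions with distinct values of $h(y_+)$ are linearly independent. Hence $h(y_+)$ takes finitely many values on $C$. By connectedness, every $h\in C$ fixes $y_+$.

\emph{The case $y_+=\infty$.} No $h\in C$ is isolated. So there are $h_i\in C$ with $h_i^{-1}=h^{-1}\circ(\id+\epsilon_i\eta_i)$, where $\epsilon_i\downarrow0$ and the affine functions $\eta_i$ converge to a nonzero affine function $\eta_h$. Then $(f_{h_i}-f_h)/\epsilon_i\to\eta_hf_h'$ as distributions on $J$. A finite-dimensional space of distributions is closed, so $\eta_hf_h'\in E$.

Choose a basis of $E$ among the $f_h$, and write it as a vector $\mathbf f$. We obtain a system
\[
D(y)\,\mathbf f'(y)=B\,\mathbf f(y),
\]
where $B$ is a constant matrix and $D$ is diagonal with nonzero real affine entries. Let $Z\subset\R$ be the finite set of zeros of these entries. By the theory of linear differential equations, every $f\in E$ is analytic on a half-line $(c,\infty)$. It continues from there to holomorphic functions $f^\pm$ on the simply connected domains $\mathbb C\setminus(Z\mp\mathrm i[0,\infty))$.

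Let $p(f)\in[-\infty,\infty)$ be the smallest $p$ such that the germ of $f$ at $+\infty$ has a real-analytic continuation to $(p,\infty)$. By the identity theorem, this continuation agrees with $f^+$ just above $(p,\infty)$ and with $f^-$ just below it. A finite $p(f)$ must therefore lie in $Z$, since otherwise $f^+$ would continue the germ further. If $p(f)=-\infty$, the germ extends to an entire function.

Put $p=p(V)$, so that $p(f_h)=h(p)$. If $p$ is finite, then $h(p)\in Z$ for all $h\in C$. By connectedness, every $h\in C$ fixes $p$.

If $p=-\infty$, let $\widetilde V$ be the entire extension. It is bounded and nonconstant on a real half-line, so it is not a polynomial. Let $\mathcal M(s)$ be its maximum modulus on the disc of radius $s$. Then $\log\mathcal M(s)$ is convex in $\log s$ with slope tending to infinity. Hence $\mathcal M(\theta s)/\mathcal M(s)\to0$ for $0<\theta<1$. The maximum modulus of $\widetilde V(ay+b)$ on the same disc lies between $\mathcal M(as-|b|)$ and $\mathcal M(as+|b|)$. So functions $\widetilde V(ay+b)$ with distinct $a>0$ are linearly independent, because the one with the largest $a$ dominates. The maps in $C$ thus have finitely many slopes, and by connectedness they are all translations.

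In all cases $C\subset\{\phi_t:t\in\R\}$, where the affine maps $\phi_t$ are defined by $\phi_t(\psi(u))=\psi(u+t)$ and
\begin{equation}\label{chart}
\psi(u)=\begin{cases}y_+-\e^{-u},&y_+<\infty,\\ p+\e^{u},&y_+=\infty,\ p>-\infty,\\ u,&y_+=\infty,\ p=-\infty.\end{cases}
\end{equation}
By (b), only $t\ge0$ occurs in the forward version and only $t\le0$ in the backward version. On each half-line, $|\phi_t|$ is continuous and strictly increasing in $|t|$. Hence the last point of $C_n$ has only one possible subsequential limit, namely the $\phi_t$ of the correct sign with $|\phi_t|=\delta$. Varying $\delta$, we obtain for every small $|t|$ indices $m(n,t)\to\infty$ with
\begin{equation}\label{flow}
g_n^{-1}g_{m(n,t)}\to\phi_t
\end{equation}
along the full sequence. The indices $m(m(n,s),t)$ serve for $s+t$, so such indices exist for every $t\in\R$. We take $m(n,0)=n$.

\step{Step 3: If $y_+<\infty$, then $V=0$ on $[y_+,\infty)$.}
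Fix a small $t>0$ and a large $N_0$, and put $N_{i+1}=m(N_i,t)>N_i$. Write $g_{N_i}(y)=a_i(y-y_+)+b_i$. By \eqref{flow}, $a_{i+1}/a_i\to\e^{-t}$ and $b_{i+1}-b_i=o(a_i)$. So $a_i\to0$ geometrically, $b_i$ converges to some $b$, and $b-b_i=o(a_i)$.

For a continuity point $y\in(y_-,y_+)$ of $V$, the sequence $W_{N_i}(g_{N_i}(y))$ has a finite limit while $g_{N_i}(y)\to b$. Hence $b\ge y^*$. For $y>y_+$ we have $g_{N_i}(y)>b\ge y^*$ eventually. Thus $V(y)=0$, and right-continuity gives $V(y_+)=0$.

\step{Step 4: The limit is an exponential polynomial.}
Put $v_0=V\circ\psi$ and $w_{j,n}=V_j\circ g_n\circ\psi$. The function $v_0:\R\to(0,\infty]$ is nonincreasing and not constant. Let $u_0=\inf\{u:v_0(u)<\infty\}\in[-\infty,\infty)$. By \eqref{shift} and \eqref{flow},
\begin{equation}\label{key}
\sum_{j=1}^kn_j(m(n,t))\,w_{j,n}(u)\to v_0(u-t),\qquad t\in\R .
\end{equation}
For each $u_1>u_0$, fact (a) shows that the small translates of $v_0$ span a finite-dimensional space on $(u_1,\infty)$. By Lemma \ref{lem:exp} and analyticity, there is an exponential polynomial $v$ on $\R$ with $v_0=v$ on $(u_0,\infty)$. In particular, \eqref{key} holds whenever $u-t\ne u_0$.

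For $s<t$ we have $m(n,s)\le m(n,t)$ for all large $n$. Otherwise \eqref{key} would give $v_0(\cdot-s)\ge v_0(\cdot-t)$. The monotone function $v_0$ would then be periodic, and hence constant.

\step{Step 5: A nonnegative factorization.}
Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers, and write $\lim_{\mathcal U}$ for limits along it in $[0,\infty]$. Read $0/0$ as $0$. For $a>u_0$, the number $w_{j,n}(a)$ is finite for large $n$. Call source $j$ \emph{persistent} if, for some $a>u_0$,
\[
\lim\nolimits_{\mathcal U}\frac{w_{j,n}(u)}{w_{j,n}(a)}>0\qquad\text{for all }u>a .
\]
This property passes to larger $a$, so one $a$ serves for the whole set $P$ of persistent sources. For $j\in P$ define
\[
U_j(u)=\lim\nolimits_{\mathcal U}\frac{w_{j,n}(u)}{w_{j,n}(a)},\qquad A_j(t)=\lim\nolimits_{\mathcal U}n_j(m(n,t))\,w_{j,n}(a).
\]
The function $U_j$ is nonincreasing, with $0<U_j\le1$ on $[a,\infty)$. The function $A_j$ is nondecreasing by Step 4. It is finite, because \eqref{key} gives $A_j(t)U_j(u)\le v(u-t)$ for large $u$.

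Let $j\notin P$ and fix $t$. Take $u'>\max(u_0,u_0+t)$. Then $n_j(m(n,t))w_{j,n}(u')$ is eventually bounded, and $\lim_{\mathcal U}w_{j,n}(u)/w_{j,n}(u')=0$ for all large $u$. So source $j$ contributes nothing to \eqref{key} for large $u$. Consequently each of the functions
\[
u\mapsto v(u-t)-\sum_{j\in P}A_j(t)U_j(u),\qquad u\ge a,
\]
vanishes on a half-line, which may depend on $t$. These functions lie in the finite-dimensional space spanned by the $U_j$ and the translates of $v$. Finitely many of them therefore span all the others, and so all vanish on a common half-line $[a',\infty)$. That is,
\begin{equation}\label{factor}
v(u-t)=\sum_{j\in P}A_j(t)U_j(u),\qquad u\ge a',\quad t\in\R .
\end{equation}
Note that \eqref{factor} also holds when $u-t<u_0$, where $v$ differs from $v_0$.

\step{Step 6: Counting the sources.}
By \eqref{factor}, $v$ is nonincreasing on all of $\R$. Since it is positive near $+\infty$, it is positive everywhere. For $\delta>0$ and $u\ge a'$,
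\[
v(u-t-\delta)-2v(u-t)+v(u-t+\delta)=\sum_{j\in P}\{A_j(t+\delta)-A_j(t)\}\{U_j(u)-U_j(u+\delta)\}.
\]
All factors on the right are nonnegative, so $v$ is convex. Divide by $\delta^2$ and let $\delta\downarrow0$. Any finite set of pairs $(t,u)$ can be moved into $\{u\ge a'\}$ by a common translation. So Lemma \ref{lem:rank}(i) gives
\[
\rho(v'')\le\#\{j\in P:A_j\text{ is not constant}\}.
\]

Suppose $v(\infty)>0$. Letting $u\to\infty$ in \eqref{factor} gives $v(\infty)=\sum_{j\in P}A_j(t)U_j(\infty)$ for all $t$. Some $U_j(\infty)$ is positive. Since all terms are nondecreasing in $t$, the corresponding $A_j$ is constant. Hence in all cases $\rho(v'')+\I{v(\infty)>0}\le|P|$.

Suppose $u_0>-\infty$. For $u=a$ and $t>a-u_0$, the sum in \eqref{key} tends to infinity. The persistent sources contribute the finite amount $\sum_{j\in P}A_j(t)$, so some source is not persistent. Hence in all cases
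\begin{equation}\label{Pbound}
|P|\le k-\I{u_0>-\infty}.
\end{equation}

Finally, let $H_*$ be the $p$-max stable d.f.\ given by $H_*(x(\psi(u)))=\Lambda(u)$. Put $x_0=x(\psi(u_0))$, read as $l_*$ when $u_0=-\infty$. The middle line of \eqref{form} is Step 4. The last line follows from Step 3 if $y_+<\infty$, and from the half-line carrying $H$ otherwise. The first line needs comment only if $\psi(u)=p+\e^u$ and $u_0=-\infty$. Then $v$ is convex, nonincreasing and not constant, so $v(-\infty)=\infty$ and $V=\infty$ on $(-\infty,p]$. This proves \eqref{form} and \eqref{count}.

\step{Step 7: Construction of the sources.}
Let $H$ satisfy \eqref{form} and \eqref{count}. Put $u_0=u(x_0)$, read as $-\infty$ if $x_0=l_*$. By Lemma \ref{lem:rank}(ii), $v''(u-t)=\sum_{j\le\rho(v'')}a_j(t)b_j(u)$ with nonnegative Borel factors. Integrating and using $v'(\infty)=0$, we get
\[
v(u-t)-v(\infty)=\sum_jA_j(t)U_j(u),\qquad A_j(t)=\int_{-\infty}^ta_j,\qquad U_j(u)=\int_u^\infty b_j .
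\]
Discard the terms in which $a_j$ or $b_j$ vanishes almost everywhere. Since the left side is finite, the remaining $A_j$ and $U_j$ are finite everywhere. They are continuous and monotone, and $U_j(\infty)=0$.

We add up to two more pairs $(A_j,U_j)$, defined for large $t$ and for $u\ge1$:
\[
\big(v(\infty)\,t,\ 1/u\big)\quad\text{if }v(\infty)>0,\qquad\qquad \big(\e^{(t+u_0)^2},\ \e^{-u^2}\big)\quad\text{if }u_0>-\infty .
\]
There are now $k'$ pairs, with $1\le k'\le k$. As $t\to\infty$,
\begin{equation}\label{build}
\sum_{j=1}^{k'}A_j(t)U_j(u+t)\to\begin{cases}v(u),&u>u_0,\\ \infty,&u<u_0.\end{cases}
\end{equation}

Put $\ell(t)=\{1/t+\sum_jU_j(t/2)\}^{-1/2}$ and $N_j(t)=\lfloor A_j(t)+\ell(t)\rfloor$. The function $\ell$ is continuous and increases to infinity, and $\ell(t)U_j(u+t)\to0$ for every $u$. So \eqref{build} remains true if each $A_j(t)$ is replaced by a number within $1$ of $N_j(t)$.

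For large $t$, each $N_j$ increases to infinity by unit jumps. Start with $N_j(t_0)$ observations from source $j$, for a large $t_0$. Add one observation from source $j$ at each later jump of $N_j$, ordering simultaneous jumps arbitrarily. If the $n$-th observation is added at time $t_n$, then $t_n\to\infty$, $|n_j(n)-N_j(t_n)|\le1$ and $\sum_jn_j(n)=n$. Also \eqref{sizes} holds.

Let $F_j$ be the d.f.\ carried by $(l_*,r_*)$ and given there by $F_j(x)=\exp\{-U_j(u(x))\}$ for $u(x)\ge1$, and by $0$ for $u(x)<1$. Define $T_n$ on $(l_*,r_*)$ by $u(T_n(x))=u(x)-t_n$. For each of the six types this map is affine in the coordinate \eqref{coord}, so it is the restriction of a power map. For $x\in(l_*,r_*)\setminus\{x_0\}$ and large $n$,
\[
\pk{T_n(M_n)\le x}=\exp\Big\{-\sum_jn_j(n)U_j(u(x)+t_n)\Big\}\to H(x).
\]
Since $T_n(M_n)\in(l_*,r_*)$, this proves \eqref{limit}. If $k'<k$, distribute the observations of one source cyclically among $k-k'+1$ copies of it. \QED

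\subsection{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:exp}
Let $J$ be an open interval and $\epsilon>0$. Let $f$ be right-continuous and locally bounded on $J+(-\epsilon,\epsilon)$. If the restrictions to $J$ of $f(\cdot-t)$, $|t|<\epsilon$, span a finite-dimensional space, then $f$ is an exponential polynomial on $J$.
\end{lemma}

\noindent\textbf{Proof.} The space is closed in the distributions on $J$, so it contains the derivative of each of these translates. It is therefore invariant under differentiation. By the Cayley--Hamilton theorem, $f$ solves a linear differential equation with constant coefficients. So $f$ equals an exponential polynomial almost everywhere on $J$, and everywhere by right-continuity. \QED

\begin{lemma}\label{lem:rank}
(i) A kernel $K\ge0$ has $\rk K\le r$ if all its finite submatrices do. A finite pointwise limit of kernels of nonnegative rank at most $r$ has nonnegative rank at most $r$.

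(ii) If $f$ is continuous and $\rho(f)=r<\infty$, then $f(u-t)$ has a nonnegative factorization with $r$ terms and Borel factors.
\end{lemma}

\noindent\textbf{Proof.} (i) A factorization with $r$ terms is the same as a decomposition $K=R_1+\dots+R_r$, where $0\le R_j\le K$ and all $2\times2$ minors of each $R_j$ vanish. These are closed conditions, each involving finitely many entries. The first claim follows from Tychonoff's theorem. The second holds for finite matrices by compactness, and then in general by the first.

(ii) Write $f(u-t)=\langle a(t),b(u)\rangle$ with $a(t),b(u)\in\R_+^r$. Let the rows $a(t_1),\dots,a(t_d)$ of a matrix $B$ form a basis of the span of the $a(t)$. We may replace $b(u)$ by any $b\ge0$ with $Bb=(f(u-t_i))_{i\le d}$. By Carath\'eodory's theorem there is a solution supported on a linearly independent set of columns of $B$. Taking the first such set in a fixed order gives a Borel function of $u$. Now keep this function and treat $a$ in the same way. \QED

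\subsection{Proof of Theorem \ref{structure}}\label{app:structure}

Let $r=\rho(f)<\infty$ and write $f(u-t)=\langle a(t),b(u)\rangle$ with $a(t),b(u)\in\R^r_+$. The translates of $f$ span a finite-dimensional space $E$, which consists of exponential polynomials by Lemma \ref{lem:exp}. As in \citet{Yannakakis}, we pass from the factorization to a polyhedral cone. Let $L$ be the span of the $a(t)$. The map $z\mapsto\langle z,b(\cdot)\rangle$ sends $L$ onto $E$. The cone $L\cap\R_+^r$ has at most $2^r$ extreme rays, since an extreme ray is determined by its support. Its image is thus generated by nonzero, nonnegative functions $e_1,\dots,e_N\in E$ with $N\le2^r$. This image contains every translate of $f$, and the kernel $(l,u)\mapsto e_l(u)$ has nonnegative rank at most $r$.

\step{The form of $f$.}
As $u\to\infty$, we have $e_l(u)=\e^{-\mu_lu}u^{m_l}\{q_l(u)+o(1)\}$ for a real $\mu_l$, an integer $m_l\ge0$ and a nonzero trigonometric polynomial $q_l$. By Dirichlet's approximation theorem there are $s_n\to\infty$ with $\e^{\mathrm i\omega s_n}\to1$ for each of the finitely many frequencies $\omega$ occurring in $E$. Then, pointwise,
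\[
e_{l,n}(u):=\e^{\mu_ls_n}s_n^{-m_l}e_l(u+s_n)\to e_l^*(u):=\e^{-\mu_lu}q_l(u).
\]
So $q_l\ge0$. By Lemma \ref{lem:rank}(i), the kernel $e_l^*(u)$ has nonnegative rank at most $r$.

Fix $t$. Since $f(\cdot-t-s_n)$ lies in the cone of the $e_l$, the function $f(\cdot-t)$ is a nonnegative combination of the $e_{l,n}$. The $l$-th coefficient stays bounded, as we see by evaluating at a point where $e_l^*>0$. Passing to a subsequence shows that $f(\cdot-t)$ is a nonnegative combination of the $e_l^*$.

For $t=0$ this gives \eqref{layers} with nonzero $Q_i\ge0$. For general $t$, compare the terms with a given exponential rate. It follows that every translate of $Q_i$ lies in the cone $K_i$ generated by $\{q_l:\mu_l=\lambda_i\}$. This cone is finitely generated, and hence closed.

\step{Strict positivity.}
Suppose $Q_i(u_n)\to0$ for some sequence $u_n$. A subsequence of $Q_i(\cdot+u_n)$ converges to a trigonometric polynomial $\widetilde Q$ with $\widetilde Q(0)=0$. Translation preserves the moduli of the Fourier coefficients, so $\widetilde Q\ne0$. For each $t$, the function $\widetilde Q(\cdot-t)$ is a nonzero element of $K_i$ that vanishes at $t$. Hence every real $t$ is a zero of some $q_l$. This is impossible, since each $q_l$ has only countably many zeros. Thus $\inf Q_i>0$.

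\step{Additivity.}
The rows of the kernel $((i,t),u)\mapsto\e^{-\lambda_iu}Q_i(u-t)$ are nonnegative combinations of the $e_l^*$. So it has a nonnegative factorization
\[
\e^{-\lambda_iu}Q_i(u-t)=\sum_{j=1}^r\tilde a_j(i,t)\,\tilde b_j(u).
\]
Ignore the terms with $\tilde a_j\equiv0$. Assign each other term $j$ to the index $i$ with the largest $\lambda_i$ among those for which $\tilde a_j(i,\cdot)\not\equiv0$. Then $\tilde b_j(u)=O(\e^{-\lambda_iu})$ for this $i$. Let $r_i$ be the number of terms assigned to $i$.

In the $i$-th identity, multiply by $\e^{\lambda_iu}$, replace $u$ by $u+s_n$, and let $n\to\infty$. Terms assigned to a smaller rate are absent, and terms assigned to a larger rate tend to zero. The left side tends to $Q_i(u-t)$. By Lemma \ref{lem:rank}(i), $\rho(Q_i)\le r_i$, so $\sum_i\rho(Q_i)\le\rho(f)$. The reverse inequality holds for any $f$ of the form \eqref{layers}, by adding factorizations.

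The constant term of $Q_i$ is positive. So the translates of $Q_i$ span a space of dimension $2N_i+1$, and $\rho(Q_i)\ge2N_i+1$.

\step{The converse.}
It remains to show that $\inf Q>0$ implies $\rho(Q)<\infty$. Give the finite-dimensional span of the translates of $Q$ the supremum norm. The closure of the set of translates is compact and lies in the open set of functions with positive infimum. Cover it by finitely many simplices contained in that open set. Every translate is then a convex combination of their finitely many vertices, which are positive functions. This is a nonnegative factorization. \QED

\subsection{Proof of Theorem \ref{converse}}

The ``if'' part follows by independence. Assume \eqref{limit}, and use the notation of Steps 1--6 in Appendix \ref{app:main}. Since $\lambda_1>0$, we have $y_-<y_+$.

In the coordinate $y$, the given $H_*$ has Weibull, Fr\'echet or Gumbel type. In the first case $y_+$ is its right endpoint. In the second, $y_+=\infty$ and $p(V)$ is its left endpoint. In the third, $y_+=\infty$ and $p(V)=-\infty$. So the coordinate $u$ in \eqref{chart} agrees with the given one up to an increasing affine change. Such a change preserves the form of $v$, and we identify the two coordinates.

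Fix $\mathcal U$. The kernel in \eqref{factor} has rank $d$, and $|P|\le d$ by \eqref{Pbound}. Hence $|P|=d$ and the $A_j$ form a basis of the span of the functions $\e^{\lambda_it}$. Likewise, on $[a',\infty)$ the $U_j$ agree with a basis $\widetilde U_j$ of the span of the functions $\e^{-\lambda_iu}$. By analyticity,
\begin{equation}\label{global}
v(u-t)=\sum_{j\in P}A_j(t)\widetilde U_j(u),\qquad u,t\in\R .
\end{equation}
Each $A_j$ is nonnegative, nondecreasing, analytic and nonzero, so it is positive everywhere. For $j\in P$, the $j$-th term of \eqref{key} therefore has $\mathcal U$-limit $A_j(t)U_j(u)$ for all $u$ and $t$. Taking $t<u-u_0$ shows that $U_j$ is finite on $\R$.

If $u_0>-\infty$, there is exactly one source $j\notin P$. Its term in \eqref{key} has infinite $\mathcal U$-limit for $u<t+u_0$ and finite $\mathcal U$-limit for $u>t+u_0$. Let $u>t+u_0$, and choose $u'$ and $t'$ with $t+u_0<u'<t'+u_0<u$. Using $t'$, we get $\lim_{\mathcal U}w_{j,n}(u)/w_{j,n}(u')=0$. Since the term at $(t,u')$ is bounded, the term at $(t,u)$ has $\mathcal U$-limit $0$.

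Whether or not $u_0$ is finite, it follows that $\sum_{j\in P}A_j(t)U_j(u)=v(u-t)$ for $t<u-u_0$. The $A_j$ are linearly independent on every half-line, so \eqref{global} gives $U_j=\widetilde U_j$ on $\R$.

Now $0\le A_j(t)U_j(t)\le v(0)$ for all $t$. Letting $t\to\infty$ shows that the largest $\lambda_i$ occurring in $A_j$ is at most the smallest one occurring in $U_j$. Letting $t\to-\infty$ shows that the largest one in $U_j$ is at most the smallest one in $A_j$. So $A_j$ and $U_j$ involve one and the same rate. By \eqref{global}, the functions $\lim_{\mathcal U}n_jw_{j,n}=A_j(0)U_j$, $j\in P$, are the functions $c_i\e^{-\lambda_iu}$ in some order.

It remains to show that this assignment of roles to sources does not depend on $\mathcal U$. Fix $u_2>u_1>u_0$ and put
\[
z_n=\big(n_jw_{j,n}(u_1),\ n_jw_{j,n}(u_2)\big)_{j\le k}.
\]
This sequence is eventually bounded and has finitely many limit points, and different assignments give different points. Recall that $g_n^{-1}g_{n+1}\to\id$ and $n_j(n+1)/n_j(n)\to1$. The $w_{j,n}$ are monotone, and the $\mathcal U$-limits of $n_jw_{j,n}$ are continuous at $u_1$ and $u_2$. Hence $\lim_{\mathcal U}z_{n+1}=\lim_{\mathcal U}z_n$ for every $\mathcal U$, that is, $z_{n+1}-z_n\to0$. The set of limit points of such a sequence is connected, so it is a single point. All ultrafilters therefore give the same limits. This proves \eqref{each} and the assertion on source $k=d+1$.

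If $\lambda_j>0$, the limit in \eqref{each} is $p$-max stable. Given a large integer $N$, choose $n$ with $n_j(n)\le N<n_j(n+1)$. Then $N/n_j(n)\to1$, so $F_j^N\circ T_n^{-1}$ has the same limit. Thus $F_j$ lies in its domain of attraction. \QED

\subsection{Proofs of Propositions \ref{products} and \ref{attracted}}\label{app:props}

\noindent\textbf{Proof of Proposition \ref{products}.}
A $p$-max stable d.f.\ with the same support as $H_*$ equals $\exp(-c\tau^\lambda)$ for some $c,\lambda>0$. So the ``if'' part follows from Theorem \ref{main}.

Conversely, let the product $H$ lie in some $\mathcal L_k$. It is continuous, so in \eqref{form} we have $x_0=l_*$ and $v(\infty)=0$. By Theorem \ref{structure}, $-\log H$ is analytic on $(l_*,r_*)$. No factor is redundant, so each has its right endpoint in $(l_*,r_*]$. Suppose one of these endpoints were less than $r_*$. The factors ending there would contribute to $-\log H$ a function that is positive on the left and zero on the right, while the other factors are analytic there. This contradicts analyticity. So all right endpoints equal $r_*$. If $r_*\notin\{0,\infty\}$, it determines the support, and we are done.

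Otherwise, in the coordinate $y$, $-\log H$ is a sum of terms $c_j\e^{-\lambda_jy}$ and $c_j(y-p_j)^{-\alpha_j}$ with positive coefficients. If only the first kind occurs, the supports agree. If the second kind occurs, put $p=\max p_j$. On $(p,\infty)$ the sum equals $v(a\log(y-p)+b)$ for some $a>0$ and $b$. Continue this identity through the upper half-plane. Since $v$ is an exponential polynomial, the right side is bounded near every real point other than $p$ and grows at most polynomially at infinity. The first fact excludes terms with $p_j<p$. The second, as $y\to-\infty$, excludes the exponential terms. So the supports agree. \QED

\medskip
\noindent\textbf{Proof of Proposition \ref{attracted}.}
A source whose right endpoint is not the largest supplies $M_n$ with probability tending to zero, so we discard it. Use the coordinate $y$ and the notation $g_n$, $V$, $\mu$, $y^*$ of Step 1, whose definitions do not require \eqref{sizes}.

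For each remaining source there are $a_j(N)>0$ and $b_j(N)$ such that, uniformly in $y$,
\[
\exp\{-NV_j(a_j(N)y+b_j(N))\}\to G_{\xi_j}(y)=\exp\{-(1+\xi_jy)_+^{-1/\xi_j}\},
\]
where $G_0=\Lambda$. Put $y'=y^*$ if $y^*<\infty$, and $y'=0$ otherwise. We use the following standard facts \citep[Lemma 1.2.9]{deHaan}. We have $\xi_j\le0$ if $y^*<\infty$, and $\xi_j\ge0$ otherwise. The ratio $(y'-b_j(N))/a_j(N)$ tends to $-1/\xi_j$ if $\xi_j\ne0$, and its modulus tends to infinity if $\xi_j=0$.

The $j$-th factor of $\exp(-W_n\circ g_n)$ is
\[
G_{\xi_j}\Big(\frac{g_n(y)-b_j(n_j)}{a_j(n_j)}\Big)+o(1).
\]
Pass to a subsequence along which $g_n^{-1}(y')\to p\in[-\infty,\infty]$ and each factor behaves in one of two ways. Either the affine map inside $G_{\xi_j}$ converges to an increasing affine map, and the factor has an $l$-max stable limit. Or the factor converges to a constant or to a unit step. If no $l$-max stable limit occurs, then $\mu$ has at most one support point, and $H$ is one of the two-point laws of Step 1.

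Suppose that $l$-max stable limits occur. Evaluate their affine maps at $g_n^{-1}(y')$. If $p$ is infinite, all these limits have Gumbel type. If $p$ is finite and $y^*=\infty$, all have Fr\'echet type with left endpoint $p$. If $p$ and $y^*$ are finite, all have Weibull type with right endpoint $p$, and moreover $V=0$ on $(p,\infty)$.

In each case these limits have a common support. So they are of the form $\exp(-c\tau^\lambda)$ for a single $H_*$. The constant factors contribute $v(\infty)$, and the steps contribute at most one left truncation. Each source plays only one of these roles, which gives \eqref{form} and \eqref{count}. \QED

\end{document}
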